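\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\mb}{\mathbf}

\title{Exact $O(N\log N)$ Transforms to Hermite-like Eigenbases of the DFT and the Symmetric Discrete Trigonometric Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $\varepsilon>0$ and $\rho<\pi/4$. For every sufficiently large $N$, we construct a real orthonormal eigenbasis of the discrete Fourier transform (DFT) that can be applied and inverted exactly in $O(N\log N)$ arithmetic operations, and whose first $\rho N$ vectors are within $\varepsilon$ of the sampled Hermite functions in operator norm. Coefficients are precomputed, and the implied constant depends on $\varepsilon$ and $\rho$. The first $\sqrt N$ vectors are exponentially accurate, and the fraction $\pi/4$ cannot be increased. This gives a discrete fractional Fourier transform that is exactly unitary, exactly additive, equal to the DFT at order one, close to the continuous transform on the first $\rho N$ Hermite functions, and computable in $O(N\log N)$ operations. Corresponding eigenbases are obtained for all eight symmetric non-normalized discrete trigonometric transforms, with an unavoidable boundary term in the error for two of them.
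\end{abstract}

\begin{IEEEkeywords}
Discrete Fourier transform, discrete trigonometric transforms, eigenvectors, fractional Fourier transform, fast algorithms
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} discrete Fourier transform (DFT) and the symmetric discrete trigonometric transforms (DTT) are basic tools of signal processing, and they have very few distinct eigenvalues. Bagheri Bardi, Dakovi\'c, Yazdanpanah and Stankovi\'c \cite{BDYS} determined the eigenvalues and multiplicities of the eight symmetric non-normalized DTT, and named eigenvector bases as the next problem. These $n\times n$ matrices have entries $\cos(2\pi kl/N)$ or $\sin(2\pi kl/N)$, with the period $N$ and the indices given in Table~\ref{tab}.

\begin{table}[ht]
\centering
\caption{Parameters of the symmetric non-normalized DTT}
\label{tab}
\begin{tabular}{lcccc}
\toprule
Type & Period $N$ & Offset $\sigma$ & Indices $k,l$ & End indices\\
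\midrule
DCT$_{(1)}$ & $2n-2$ & $0$ & $0,\dots,n-1$ & $0,\ N/2$\\
DST$_{(1)}$ & $2n+2$ & $0$ & $1,\dots,n$ & none\\
DCT$_{(4)}$, DST$_{(4)}$ & $2n$ & $1/2$ & $1/2,\dots,n-1/2$ & none\\
DCT$_{(5)}$ & $2n-1$ & $0$ & $0,\dots,n-1$ & $0$\\
DST$_{(5)}$ & $2n+1$ & $0$ & $1,\dots,n$ & none\\
DCT$_{(8)}$ & $2n+1$ & $1/2$ & $1/2,\dots,n-1/2$ & none\\
DST$_{(8)}$ & $2n-1$ & $1/2$ & $1/2,\dots,n-1/2$ & $N/2$\\
\bottomrule
\end{tabular}
\end{table}

Since the eigenspaces are large, an eigenbasis has to be chosen, and its main use is to define fractional powers \cite{PY}. A fractional power $\mb F^\alpha$ of the DFT should be unitary. It should be additive in $\alpha$, with $\mb F^1$ the DFT. It should approximate the continuous fractional Fourier transform, whose eigenfunctions are the Hermite functions. Finally, it should cost $O(N\log N)$ operations. To our knowledge, no published definition meets all four requirements; see \cite{STK} for a survey.

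The chirp algorithms of \cite{OAKB,PD} are fast but not additive. Polynomials in the DFT \cite{DS} give fast, unitary and additive powers, which do not approximate the continuous transform. Hermite-like orthonormal eigenbases are constructed in \cite{DS,Gru,PYT,CKO,KK}, and in \cite{KK} each vector of fixed index is proved to converge at the rate $N^{-1+o(1)}$. These bases are normally applied as dense matrices. When they diagonalize a tridiagonal matrix, the method of \cite{DHR} lowers the exact cost to $O(N\log^2N)$. Mehta's eigenvectors \cite{Meh} are Hermite-like but not orthogonal. Arithmetic eigenbases appear in \cite{Mor,Tol,GH}, with an $O(N\log N)$ algorithm in \cite{GH} for primes $N\equiv1\pmod4$, but they are not known to approximate Hermite functions. In quantum computing, it is known that the first $cN$ sampled Hermite functions are almost orthonormal for some $c>0$ \cite{Som}, and an approximate Hermite transform with auxiliary registers is given in \cite{JISBJ}.

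We construct a complete Hermite-like orthonormal eigenbasis with an exact $O(N\log N)$ transform, and so meet all four requirements. The approximation holds uniformly on a subspace of dimension proportional to $N$, with the best possible proportion.

The difficulty lies in exactness. A fast approximation of an eigenbasis is in general neither orthogonal nor an eigenbasis, and orthogonalizing it destroys the fast algorithm. We instead start from an exact arithmetic eigenbasis and turn it towards the Hermite functions, inside each eigenspace, by a bounded number of fast, exactly orthogonal matrices.

The results are stated in Section~\ref{sec-res}. Section~\ref{sec-comp} develops the general completion method, and Section~\ref{sec-fact} shows that the matrices we need are covered by it. The proofs of the results are given in Section~\ref{sec-proofs}.

\section{Results}
\label{sec-res}

Let $\sigma\in\{0,1/2\}$ and $I_N=(\mathbb Z+\sigma)\cap(-N/2,N/2]$, and put
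\[
\mb F=\big(N^{-1/2}e^{-2\pi ikl/N}\big)_{k,l\in I_N}.
\]
The ordinary DFT is the case $\sigma=0$. Let $h_0,h_1,\dots$ be the orthonormal Hermite functions. The continuous fractional transform is defined by $\mathcal F^\alpha h_m=e^{-i\pi\alpha m/2}h_m$, and $\hat f=\mathcal F^1f$ is the unitary Fourier transform. Functions are sampled by
\[
\mb Sf=\big(\sqrt\Delta\,f(k\Delta)\big)_{k\in I_N},\qquad \Delta=\sqrt{2\pi/N},
\]
and we write $\mb H_K=[\mb Sh_0,\dots,\mb Sh_{K-1}]$. Matrix norms are operator norms.

The \emph{cost} of a matrix is the number of complex additions and multiplications by constants needed to apply it exactly to a vector. The constants are unrestricted and precomputed, and their preparation is not counted.

\begin{theorem}
\label{th-main}
Fix $\varepsilon>0$ and $0<\rho<\pi/4$. For all sufficiently large $N$ there is a real orthogonal $N\times N$ matrix $\mb V$ whose columns $\mb v_m$ are labelled by distinct nonnegative integers, including all $m<\rho N$, such that, with $\mb V_K=[\mb v_0,\dots,\mb v_{K-1}]$,
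\begin{itemize}
\item[(a)] $\mb F\mb v_m=(-i)^m\mb v_m$ for every column;
\item[(b)] $\mb V$ and $\mb V^T$ cost at most $C(\varepsilon,\rho)\,N\log N$;
\item[(c)] $\|\mb V_K-\mb H_K\|\le\varepsilon$ for $K\le\rho N$;
\item[(d)] $\|\mb V_K-\mb H_K\|\le e^{-cN}$ for $K\le\sqrt N$, where $c>0$ is absolute.
\end{itemize}
If $\pi/4<\rho\le1$ and $\varepsilon<1$, then for large $N$ no orthonormal vectors satisfy (c).
\end{theorem}

\begin{corollary}
\label{cor-frac}
With $\mb V$ as above, the matrices $\mb F^\alpha=\mb V\diag(e^{-i\pi\alpha m/2})\mb V^T$, $\alpha\in\mathbb R$, are unitary and satisfy $\mb F^\alpha\mb F^{\alpha'}=\mb F^{\alpha+\alpha'}$ and $\mb F^1=\mb F$. They cost $O_{\varepsilon,\rho}(N\log N)$. For all $\alpha$ and all $f\in\operatorname{span}(h_0,\dots,h_{K-1})$ with $K\le\rho N$,
\begin{equation}
\label{eq-frac}
\|\mb F^\alpha\mb Sf-\mb S\mathcal F^\alpha f\|\le2\varepsilon\|f\|.
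\end{equation}
For $K\le\sqrt N$, the number $\varepsilon$ can be replaced by $e^{-cN}$.
\end{corollary}

For a DTT in Table~\ref{tab}, let $\nu=0$ in the cosine case and $\nu=1$ in the sine case. Let $\mb E$ be the $N\times n$ matrix whose column $k$ is the coordinate vector $\mb e_k$ if $k$ is an end index, and $(\mb e_k+(-1)^\nu\mb e_{-k})/\sqrt2$ otherwise.

\begin{theorem}
\label{th-dtt}
Fix $\varepsilon>0$ and $0<\rho<\pi/4$. For large $n$, each of the eight non-normalized DTT has a real orthonormal eigenbasis $(\mb u_m)$, with labels $m\equiv\nu\pmod2$, whose matrix and inverse cost $O_{\varepsilon,\rho}(n\log n)$. If $f=\sum_{m<K}c_mh_m$ has parity $\nu$ and norm one, and $K\le\rho N$, then
\begin{equation}
\label{eq-dtt}
\Big\|\sum_m c_m\mb u_m-\mb E^T\mb Sf\Big\|\le\varepsilon+CN^{-1/4}\big(|f(0)|+|\hat f(0)|\big),
\end{equation}
where $C$ is absolute. For $K\le\sqrt N$, the number $\varepsilon$ can be replaced by $e^{-cN}$. The last term is needed only for the DCT$_{(1)}$ and DCT$_{(5)}$. For these two, every unit eigenvector is at distance at least $(2/N)^{1/4}$ from $\mb E^T\mb Sh_0$.
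\end{theorem}

The constant $C(\varepsilon,\rho)$ produced by our proof is large, and we do not estimate it. The next two results give a vanishing error with an absolute constant in the cost. The first is a separate, explicit construction on a slightly smaller subspace.

\begin{theorem}
\label{th-expl}
For large $N$ there is a unitary, additive family $\mb F^\alpha$ with $\mb F^1=\mb F$ and cost $O(N\log N)$ for which (\ref{eq-frac}) holds with $K=\lfloor N/(2\log^2N)\rfloor$ and $\varepsilon=\exp(-cN/\log^2N)$. All constants are absolute.
\end{theorem}

The second covers the whole range, under a hypothesis on the cost of the DFT itself. That hypothesis, with $\kappa=10^{-13}$, is the main result of the recent preprint \cite{OAI}. Nothing else in this paper depends on it.

\begin{corollary}
\label{cor-small}
Suppose that, for some $0<\kappa<1$, the DFT of every length $d\ge2$ costs $O(d(\log d)^{1-\kappa})$. Then there are real orthogonal matrices $\mb V$ satisfying (a) and (d) such that $\mb V$ and $\mb V^T$ cost $o(N\log N)$, and $\|\mb V_K-\mb H_K\|\to0$ for some $K=(\pi/4-o(1))N$.
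\end{corollary}

\section{Fast orthogonal completion of a matrix}
\label{sec-comp}

From now on, matrices depend on $N$ and have $O(N)$ rows and columns. Statements are meant for large $N$, and ``bounded'' means bounded independently of $N$.

Fix a function $\mathsf T(N)\ge N(\log\log N)^2$ with the following property: a direct sum, of total order $O(N)$, of DFTs of abelian groups with $O(\log N/\log\log N)$ cyclic factors each costs $O(\mathsf T(N))$. Applying the FFT to one cyclic factor at a time shows that $\mathsf T(N)=N\log N$ is admissible. Another choice is used only for Corollary~\ref{cor-small}. We call a matrix
\begin{itemize}
\item \emph{fast} if it and its adjoint cost $O(\mathsf T(N))$;
\item \emph{monomial} if its entries are bounded and each row and column has at most one nonzero entry;
\item \emph{short} if it is block diagonal, with unitary blocks of order $O(N^{2/3})$, and the costs of the blocks and their adjoints add up to $O(\mathsf T(N))$;
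\item a \emph{word} if it is a product of boundedly many monomial and short matrices;
\item \emph{tame} if, for each fixed $\varepsilon>0$, it is within $\varepsilon$ of a sum of boundedly many words.
\end{itemize}
Tame matrices have bounded norm. They are closed under sums, products, adjoints, submatrices and perturbations of norm $o(1)$. By polynomial approximation, the exponential of a tame matrix is tame. So is a fixed continuous function of a tame symmetric matrix whose spectrum lies in a fixed compact interval.

The aim of this section is the following statement.

\begin{proposition}
\label{prop}
Let $\mb B$ be a real tame $d\times k$ matrix with orthonormal columns, where $d-k\ge\eta N$ for a fixed $\eta>0$. For each fixed $\varepsilon>0$ there is a fast real orthogonal $d\times d$ matrix whose first $k$ columns form a matrix within $\varepsilon$ of $\mb B$.
\end{proposition}

\subsection{Fast approximation of rotations}

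By a \emph{block rotation} we mean a matrix $\exp(\mb Z-\mb Z^T)$, where $\mb Z$ is real and tame and $\mb Z=\mb\Pi\mb Z(\mb I-\mb\Pi)$ for some diagonal $0$--$1$ matrix $\mb\Pi$. We split its generator into terms with explicit exponentials, as is done in the simulation of sparse Hamiltonians \cite{AT}.

\begin{lemma}
\label{lem-rot}
For fixed $\varepsilon,\eta>0$, a block rotation of order $d\ge\eta N$ is within $\varepsilon$ of a fast real orthogonal matrix.
\end{lemma}

\begin{proof}
Put $b=\lfloor d/4\rfloor$. We claim that every word is a sum of boundedly many terms
\begin{equation}
\label{eq-narrow}
t\,\mb J\mb U\mb J'^T,
\end{equation}
where $t$ is a bounded real number, $\mb U$ is a fast unitary matrix of order $b$, and $\mb J,\mb J'$ are monomial $0$--$1$ matrices with $b$ columns.

Every number in the unit disc is the mean of two numbers of modulus one. Hence a $b\times b$ monomial matrix is a bounded multiple of a sum of two unitary monomial matrices. The claim for a monomial matrix follows by dividing its nonzero entries into boundedly many groups of size at most $b$. For a short matrix, divide the blocks into boundedly many groups of total order at most $b$, and pad each group with an identity matrix. In a product of two terms (\ref{eq-narrow}), the matrix between the two unitary factors is $b\times b$ and monomial, so the product is a sum of two such terms. This proves the claim.

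Approximate $\mb Z$ within $\varepsilon/4$ by a sum of terms (\ref{eq-narrow}). Take real parts, and multiply by $\mb\Pi$ on the left and by $\mb I-\mb\Pi$ on the right. The error does not increase, and each term becomes $t\,\mb J(\re\mb U)\mb J'^T$ with $\mb J$ and $\mb J'$ supported on disjoint sets of rows.

Since $4b\le d$, we can fill the zero columns of the $d\times2b$ matrices $[\mb J\ \mb0]$ and $[\mb J'\ \mb0]$ so that the resulting matrices $\hat{\mb J},\hat{\mb J}'$ consist of $4b$ distinct coordinate vectors. Then
\[
\mb J(\re\mb U)\mb J'^T=\hat{\mb J}\mb D
\begin{bmatrix}\re\mb U&-\im\mb U\\ \im\mb U&\re\mb U\end{bmatrix}
\mb D'\hat{\mb J}'^T
\]
with diagonal $0$--$1$ matrices $\mb D,\mb D'$. Each of these is the mean of two diagonal sign matrices. Therefore $\mb Z-\mb Z^T$ is within $\varepsilon/2$ of a sum $\sum_jt_j\mb Y_j$ with boundedly many terms and bounded real $t_j$, where
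\[
\mb Y_j=\hat{\mb J}_j\mb O_j\hat{\mb J}_j'^T-\hat{\mb J}_j'\mb O_j^T\hat{\mb J}_j^T
\]
and $\mb O_j$ is fast, real and orthogonal. We have $\mb Y_j^3=-\mb Y_j$, so
\[
e^{t\mb Y_j}=\mb I+(\sin t)\mb Y_j+(1-\cos t)\mb Y_j^2
\]
is fast and exactly orthogonal. The Lie--Trotter estimate for skew-symmetric matrices gives
\[
\Big\|\Big(\prod_je^{t_j\mb Y_j/q}\Big)^q-e^{\sum_jt_j\mb Y_j}\Big\|\le\frac1q\Big(\sum_j|t_j|\Big)^2.
\]
A bounded $q$ makes this at most $\varepsilon/2$. The exponential is $1$-Lipschitz on skew-symmetric matrices, and the lemma follows.
\end{proof}

\subsection{Selection of rows}

The next lemma is a version of Lunin's theorem \cite{Lun}. We include a proof by the barrier method of \cite{BSS}.

\begin{lemma}
\label{lem-rows}
A real matrix with $s$ orthonormal columns and at least $9s$ rows has an $s\times s$ submatrix of norm at most $1/\sqrt2$.
\end{lemma}

\begin{proof}
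Let the rows be $\mb x_j^T$, so that $\sum_j\mb x_j\mb x_j^T=\mb I$. Let $\mb X$ be the same sum over the rows selected so far, and put $\phi_u=\trace(u\mb I-\mb X)^{-1}$. We maintain $\mb X\prec u\mb I$ and $\phi_u\le4s$, starting from $\mb X=\mb0$ and $u=1/4$. Set $u'=u+1/(4s)$, $\mb R=(u'\mb I-\mb X)^{-1}$ and
\[
\xi_j=\frac{\mb x_j^T\mb R^2\mb x_j}{\phi_u-\phi_{u'}}+\mb x_j^T\mb R\mb x_j.
\]
Since $\phi_u-\phi_{u'}\ge\trace\mb R^2/(4s)$, we have $\sum_j\xi_j\le8s$. More than $8s$ rows are unselected, so one of them has $\xi_j<1$. For that row, $\mb X+\mb x_j\mb x_j^T\prec u'\mb I$, and the Sherman--Morrison formula gives
\[
\trace(u'\mb I-\mb X-\mb x_j\mb x_j^T)^{-1}=\phi_{u'}+\frac{\mb x_j^T\mb R^2\mb x_j}{1-\mb x_j^T\mb R\mb x_j}\le\phi_u.
\]
Select it and replace $u$ by $u'$. After $s$ steps, $\mb X\prec\frac12\mb I$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

Divide the columns of $\mb B$ into a fixed number of groups, each of size at most $\eta N/9$. We map the groups to coordinate vectors one after another, using two block rotations for each.

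Let $\mb B'$ be the next group, of size $s$, after the earlier rotations have been applied. It is tame, has orthonormal columns, and vanishes on the coordinates already used. At least $d-k\ge9s$ coordinates are unused. By Lemma~\ref{lem-rows}, there is a matrix $\mb\Omega$ of $s$ unused coordinate vectors with $\|\mb\Omega^T\mb B'\|^2\le1/2$. Put
\[
\mb\Pi=\mb\Omega\mb\Omega^T,\qquad\mb B_1=(\mb I-\mb\Pi)\mb B',\qquad
\mb G=\mb\Pi\mb B'(\mb B_1^T\mb B_1)^{-1}\mb B_1^T.
\]
The spectrum of $\mb B_1^T\mb B_1$ lies in $[1/2,1]$, so $\mb G$ is tame. Also $\mb G=\mb\Pi\mb G(\mb I-\mb\Pi)$ and $\mb B'=(\mb I+\mb G)\mb B_1$.

We use the direct rotation of \cite{DK}. Let $\mb Z=\mb G\,\psi(\mb G^T\mb G)$, where $\psi(t)=\arctan(\sqrt t)/\sqrt t$ and $\psi(0)=1$. If $\mb G\mb x=(\tan\vartheta)\mb y$ for a pair of unit singular vectors with $0<\vartheta<\pi/2$, then
\[
e^{\mb Z-\mb Z^T}\mb x=(\cos\vartheta)\mb x+(\sin\vartheta)\mb y=(\cos\vartheta)(\mb I+\mb G)\mb x.
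\]
Vectors in $\ker\mb\Pi\cap\ker\mb G$ are fixed. Hence this rotation maps $\ker\mb\Pi$ onto $(\mb I+\mb G)\ker\mb\Pi$, and $\mb B''=e^{-(\mb Z-\mb Z^T)}\mb B'$ satisfies $\mb\Omega^T\mb B''=\mb0$. With $\mb Z'=\frac\pi2\mb\Omega\mb B''^T$ we then have
\[
e^{\mb Z'-\mb Z'^T}\mb B''=\mb\Omega.
\]
Both factors are block rotations, and both fix the coordinate vectors already used.

Thus a product of boundedly many block rotations maps the columns of $\mb B$ to distinct coordinate vectors. Its transpose, with the columns permuted, has $\mb B$ as its first $k$ columns. Replacing each factor by a sufficiently close matrix from Lemma~\ref{lem-rot} proves the proposition. \qed

\section{Factorization of Hermite and eigenvector matrices}
\label{sec-fact}

Extend vectors from $I_N$ to $\mathbb Z+\sigma$ by $v(k+N)=(-1)^{2\sigma}v(k)$. The sum defining $\mb F\mb v$ can then be taken over any period, and $(\mb F^2\mb v)(k)=v(-k)$. Since $\overline{\mb F}=\mb F^{-1}$, the projections
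\[
\mb P_r=\frac14\sum_{j=0}^3i^{rj}\mb F^j,\qquad r=0,1,2,3,
\]
onto the eigenspaces of $(-i)^r$ are real. The trace of $\mb F^2$ is bounded, and so is that of $\mb F$, by the Gauss sums evaluated in \cite{BDYS}. Hence $\mb P_r$ has rank $n_r=N/4+O(1)$.

Put $L=N\Delta/2=\pi/\Delta$, so that $L^2=\pi N/2$. We use Poisson's formula in the form
\begin{equation}
\label{eq-poisson}
\Delta\sum_{k\in\mathbb Z+\sigma}f(k\Delta)=\sqrt{2\pi}\sum_{t\in\mathbb Z}(-1)^{2\sigma t}\hat f(2Lt).
\end{equation}
The constant $c>0$ may change from line to line.

\subsection{Sampled Hermite functions}

Recall that $|h_m|\le1$ and $h_m''=(x^2-2m-1)h_m$. For fixed $0<\theta<1$ there is $c>0$ such that
\begin{equation}
\label{eq-tail}
|h_m(x)|\le e^{-c\ell|x|}\qquad\text{if } 2m+1\le\theta^2\ell^2\text{ and }|x|\ge\ell>0.
\end{equation}
Indeed, put $\theta'=(1+\theta)/2$ and $\mu=(\theta'^2-\theta^2)^{1/2}$. For $x\ge\theta'\ell$ we have $x^2-2m-1\ge\mu^2\ell^2$. The maximum principle then gives $|h_m(x)|\le e^{-\mu\ell(x-\theta'\ell)}$, which implies (\ref{eq-tail}).

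The following estimate is of the type proved in \cite{Som}.

\begin{lemma}
\label{lem-samp}
Fix $\rho<\pi/4$, and let $K\le\rho N$. Then, with $c=c(\rho)>0$,
\[
\|\mb H_K^T\mb H_K-\mb I\|\le e^{-cN},\qquad
\|\mb F\mb H_K-\mb H_K\diag((-i)^m)\|\le e^{-cN}.
\]
\end{lemma}

\begin{proof}
It suffices to bound the entries. For $m<K$ we have $2m+1\le(4\rho/\pi)L^2$, so (\ref{eq-tail}) applies with $\ell=L$. In particular, the samples outside $I_N$ contribute $O(e^{-cN})$ to all sums below.

By (\ref{eq-poisson}), the vector with entries $\sqrt\Delta\sum_t(-1)^{2\sigma t}h_m((k+tN)\Delta)$ lies in the eigenspace of $(-i)^m$, as in \cite{Meh}. This gives the second bound. Applying (\ref{eq-poisson}) to $h_mh_{m'}$ gives
\[
\Delta\sum_kh_m(k\Delta)h_{m'}(k\Delta)=\delta_{mm'}+\sum_{t\ne0}\pm\int\hat h_m(y)\hat h_{m'}(2Lt-y)\,dy.
\]
In each integrand, one of the two arguments has modulus at least $L|t|$. By (\ref{eq-tail}), the last sum is $O(e^{-cN})$.
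\end{proof}

\subsection{The Hermite matrix}

We show that $\mb H_K$ is almost sparse between two windowed Fourier frames. The frames are of the type introduced in \cite{DGM}. Similar sparsity is known for Schr\"odinger propagators \cite{CNR}.

\begin{lemma}
\label{lem-herm}
For fixed $\rho<\pi/4$ and $K\le\rho N$, the matrix $\mb H_K$ is tame.
\end{lemma}

\begin{proof}
Fix a smooth real function $\gamma$, compactly supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\gamma(s-j)^2=1$. Let $\mathsf a=(x+d/dx)/\sqrt2$, so that $\mathsf ah_m=\sqrt m\,h_{m-1}$.

\emph{The frame for coefficients.} For $j\ge0$ and $0\le l<d_j=4j+1$, put
\[
\phi_{jl}(m)=d_j^{-1/2}\gamma(\sqrt m-j)e^{2\pi ilm/d_j},\qquad
f_{jl}=\sum_{m\ge0}\phi_{jl}(m)h_m,\qquad z_{jl}=je^{2\pi il/d_j}.
\]
The $j$th window is supported on at most $d_j$ consecutive integers, so the $\phi_{jl}$ form a Parseval frame of $\ell^2(\mathbb N_0)$. The points $z_{jl}$ are uniformly separated.

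The operator $\mathsf a-je^{i\vartheta}$ maps the Hermite coefficients $e^{im\vartheta}\beta(\sqrt m-j)$ to $e^{i(m+1)\vartheta}(\mathcal D\beta)(\sqrt m-j)$, where
\[
(\mathcal D\beta)(s)=(s+\delta)\beta(s+\delta)+j\delta\int_0^1\beta'(s+t\delta)\,dt,\qquad
\delta=\sqrt{(j+s)^2+1}-(j+s).
\]
Here $0<\delta\le1$. For $j\ge10$ and $|s|\le5$, the function $j\delta$ and each of its derivatives are bounded uniformly in $j$. So for $0\le e\le3$, the functions $\mathcal D^e\gamma$ are uniformly bounded and supported in $[-4,1]$. Thus $(\mathsf a-z_{jl})^ef_{jl}$ has $O(j)$ nonzero coefficients, each $O(j^{-1/2})$. Including the finitely many cases $j<10$, we get
\begin{equation}
\label{eq-loc1}
\|(\mathsf a-z_{jl})^ef_{jl}\|\le C,\qquad0\le e\le3.
\end{equation}

\emph{The frame for samples.} Put $R=\lceil\sqrt N\rceil$ and $\tau=R\Delta$, so that $\tau\to\sqrt{2\pi}$. For $p,q\in\mathbb Z$, let
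\[
g_{pq}(x)=(2\tau)^{-1/2}\gamma(x/\tau-p)e^{i\pi qx/\tau},\qquad w_{pq}=(p\tau+i\pi q/\tau)/\sqrt2.
\]
The operator $\mathsf a^*-\overline{w}_{pq}$ acts on the window of $g_{pq}$ as $(x-p\tau-d/dx)/\sqrt2$. Hence
\begin{equation}
\label{eq-loc2}
\|(\mathsf a^*-\overline{w}_{pq})^eg_{pq}\|\le C,\qquad0\le e\le3.
\end{equation}
Expand $(z-w)^3=((\mathsf a-w)-(\mathsf a-z))^3$ inside the inner product, and move the powers of $\mathsf a-w$ to the second factor. By (\ref{eq-loc1}) and (\ref{eq-loc2}),
\begin{equation}
\label{eq-decay}
|\langle f_{jl},g_{pq}\rangle|\le C(1+|z_{jl}-w_{pq}|)^{-3}.
\end{equation}

Let $\mathcal S$ denote sampling as in $\mb S$, but on all of $\mathbb Z+\sigma$. The sequences
\[
(\mathcal Sg_{pq})(k)=(2R)^{-1/2}\gamma(k/R-p)e^{i\pi qk/R},\qquad p\in\mathbb Z,\quad -R<q\le R,
\]
form a Parseval frame of $\ell^2(\mathbb Z+\sigma)$. By (\ref{eq-poisson}),
\begin{equation}
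\label{eq-alias}
\langle\mathcal Sf_{jl},\mathcal Sg_{pq}\rangle=\sum_{t\in\mathbb Z}\pm\langle f_{jl},g_{p,q+2Rt}\rangle.
\end{equation}

\emph{The factorization.} Let the columns of $\mb\Phi$ be the $\phi_{jl}$ with $j\le\sqrt K+1$, restricted to $m<K$. Let the columns of $\mb\Gamma$ be the nonzero restrictions of the $\mathcal Sg_{pq}$ to $I_N$. Expansion in both frames gives
\[
\mb H_K=\mb\Gamma\mb M\mb\Phi^*,
\]
where $\mb M$ has the entries (\ref{eq-alias}). All dimensions are $O(N)$. Windows whose indices have the same parity are disjoint. Hence each of $\mb\Gamma$ and $\mb\Phi$ is a sum of two words, with DFT blocks of order $O(\sqrt N)$.

Fix $r\ge1$, and keep in (\ref{eq-alias}) only the terms with $|z_{jl}-w_{p,q+2Rt}|\le r$. We have $|z_{jl}|\le L/\sqrt2$ and $|w_{p,q+2Rt}|\ge(2|t|-1)L/\sqrt2$, so only terms with $|t|\le1$ are kept. The kept matrix has $O(r^2)$ bounded nonzero entries in each row and column. By edge colouring, it is a sum of $O(r^2)$ monomial matrices.

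By (\ref{eq-decay}), the absolute values of the discarded terms add up to $O(1/r)$ in each column. In each row they add up to $O(1/r)$ for $|t|\le1$, and to $O(N\cdot N^{-3/2})$ for $|t|\ge2$. By Schur's test, the discarded matrix has norm $O(1/r+N^{-1/2})$. Since $r$ is arbitrary, $\mb M$ is tame, and so is $\mb H_K$.
\end{proof}

\subsection{An arithmetic eigenvector matrix}

Multiplicative characters were used to diagonalize the DFT in \cite{Mor,Tol}. We need a version that is both fast and tame, for all $N$ and both offsets.

\begin{lemma}
\label{lem-arith}
There is a fast, tame, real orthogonal matrix $\mb W=[\mb W_0,\mb W_1,\mb W_2,\mb W_3]$ with $\mb W_r\mb W_r^T=\mb P_r$.
\end{lemma}

\begin{proof}
The group $G=(\mathbb Z/4N\mathbb Z)^\times$ acts by the signed permutation matrices $(\mb D_u\mb v)(k)=v(uk)$. A change of the summation variable gives $\mb F\mb D_u=\mb D_u^{-1}\mb F$. The map $k\mapsto2k$ embeds the index set in $\mathbb Z/2N\mathbb Z$, where the orbits correspond to divisors of $2N$. So there are $O(\sqrt N)$ orbits.

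Consider the orbit of $k_0$, with stabilizer $G_0$. For $u\in G_0$ we have $v(uk_0)=s(u)v(k_0)$, where $s$ is a sign character of $G_0$. Each character $\chi$ of $G$ extending $s$ defines a common eigenvector of the $\mb D_u$, supported on the orbit, by $v(uk_0)=\chi(u)$. These characters form a coset of the dual of $G/G_0$. After normalization, the eigenvectors therefore form the DFT matrix of $G/G_0$, up to a unitary monomial factor. Let $\mb C$ be the unitary matrix obtained from all orbits. The group $G$, and hence each quotient, has $O(\log N/\log\log N)$ generators. Thus $\mb C$ is fast.

We next show that $\mb C$ is a word. An abelian group of order $g$ is a product of two groups, each of which is cyclic or has order at most $g^{2/3}$. To see this, split off a cyclic factor of order at least $g^{1/3}$ if there is one. Otherwise, collect cyclic factors until their product first reaches $g^{1/3}$. The DFT is the corresponding tensor product, so only a cyclic factor, say of order $d$, needs further treatment. Bluestein's identity \cite{Blu},
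\[
e^{-2\pi ikl/d}=e^{-\pi ik^2/d}\,e^{\pi i(k-l)^2/d}\,e^{-\pi il^2/d},
\]
expresses its DFT, up to unitary diagonal factors, as a submatrix of a circulant of order $b^2$, where $b=\lceil\sqrt{2d}\rceil$. The eigenvalues of the circulant have the form $d^{-1/2}\sum_{|j|<d}e^{\pi ij^2/d+ij\xi}$ with $\xi$ real. They are bounded by an absolute constant, by van der Corput's second derivative test. The circulant is diagonalized by the DFT of length $b^2$. One Cooley--Tukey step factors that DFT into monomial matrices and direct sums of DFTs of length $b$. The number of factors and the bounds on their entries are absolute, and their dimensions are $O(g)$. Taking direct sums over the orbits shows that $\mb C$ is a word.

Let $\mathcal X_\chi$ be the common eigenspace of the $\mb D_u$ for $\chi$, and let $m_\chi$ be its dimension. Each orbit contributes at most one, so $m_\chi=O(\sqrt N)$. The space $\mathcal X_\chi+\mathcal X_{\bar\chi}$ is invariant under $\mb F$ and under complex conjugation. Since the $\mb P_r$ are real, it has a real orthonormal basis of eigenvectors of $\mb F$. Hence, up to permutations of columns, we can take $\mb W=\mb C\mb C'$, where $\mb C'$ is unitary and block diagonal, with blocks of order at most $2m_\chi$.

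Applied as dense matrices, the blocks cost $O(\sum_\chi m_\chi^2)$ in total. The sum $\sum_\chi m_\chi^2$ is the dimension of the space of matrices commuting with all $\mb D_u$. It is therefore at most the number of orbits of $G$ on $(\mathbb Z/2N\mathbb Z)^2$. There are at most $d^2$ pairs of additive order $d$, and their orbits have size $\varphi(d)$, where $\varphi$ is Euler's function. Consequently
\[
\sum_\chi m_\chi^2\le\sum_{d\mid2N}\frac{d^2}{\varphi(d)}\le2N\Big(\frac{2N}{\varphi(2N)}\Big)^2=O\big(N(\log\log N)^2\big).
\]
Thus $\mb C'$ is short, and $\mb W$ is fast and tame.
\end{proof}

\section{Proofs for DFT and DTT eigenbases and fractional powers}
\label{sec-proofs}

\subsection{DFT case}

We prove Theorem~\ref{th-main}, with cost $O(\mathsf T(N))$ in (b). We may assume $\varepsilon<1/10$.

Let $K=\lfloor\rho N\rfloor$, and let $\mb H^{(r)}$ consist of the columns of $\mb H_K$ with $m\equiv r\pmod4$. By Lemmas~\ref{lem-herm} and~\ref{lem-arith}, the real matrix $\mb C_r=\mb W_r^T\mb H^{(r)}$ is tame. By Lemma~\ref{lem-samp}, both $\mb W_r\mb C_r-\mb H^{(r)}$ and $\mb C_r^T\mb C_r-\mb I$ have exponentially small norm. Hence
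\[
\mb B_r=\mb C_r(\mb C_r^T\mb C_r)^{-1/2}
\]
is tame and has orthonormal columns. It has $N/4+O(1)$ rows and $\rho N/4+O(1)$ columns.

Proposition~\ref{prop} gives a fast real orthogonal matrix $\mb Q_r$ whose leading columns are within $\varepsilon$ of $\mb B_r$. Label the columns of $\mb W_r\mb Q_r$ by $r,r+4,r+8,\dots$. Together, these columns satisfy (a) and (b). The errors introduced by the four matrices $\mb Q_r$ lie in mutually orthogonal eigenspaces, so (c) holds with $\varepsilon+o(1)$.

To obtain (d), put $K_0=\lfloor\sqrt N\rfloor$. A vector $\mb H_{K_0}\mb c$ is a fixed Gaussian times the values of a polynomial $p$ of degree less than $K_0$ at $t=0,\dots,N-1$. For such a polynomial,
\[
\sum_{t\ge0}p(t)z^t=q(z)(1-z)^{-K_0},\qquad\deg q<K_0.
\]
Hence $\mb H_{K_0}$ is the product of a diagonal matrix, a Toeplitz matrix and a matrix of order $K_0$. Since $K_0^2\le N$, it is fast.

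Fix $r$. Apply $\mb P_r$ to the columns of $\mb H_{K_0}$ with $m\equiv r\pmod 4$, and multiply on the right by the inverse square root of the resulting Gram matrix. This gives a fast real matrix $\mb Y$ of orthonormal eigenvectors. It is within $e^{-cN}$ of those columns, by Lemma~\ref{lem-samp} with $\rho=1/2$. Let $\mb X$ be the corresponding columns of $\mb W_r\mb Q_r$, so that $\|\mb X-\mb Y\|\le2\varepsilon$. The matrix
\[
\mb R=\mb Y\mb X^T+(\mb I-\mb Y\mb Y^T)(\mb I-\mb X\mb X^T)
\]
satisfies $\mb R\mb X=\mb Y$, $\mb R^T\mb Y=\mb X$ and $\|\mb R-\mb I\|\le2\|\mb X-\mb Y\|$. Its orthogonal polar factor $\mb Q$ therefore satisfies $\mb Q\mb X=\mb Y$ and $\|\mb Q-\mb I\|\le8\varepsilon$.

The matrix $\mb Q$ is the identity on the orthogonal complement of the columns of $\mb X$ and $\mb Y$. So it commutes with $\mb F$, and $\mb Q-\mb I=[\mb X\ \mb Y]\,\mb G\,[\mb X\ \mb Y]^T$ for some $\mb G$ of order $O(\sqrt N)$. In particular, $\mb Q$ is fast. Replacing $\mb W_r\mb Q_r$ by $\mb Q\mb W_r\mb Q_r$ for each $r$ gives (d), preserves (a) and (b), and leaves (c) valid with $10\varepsilon$. It remains to rename $\varepsilon$.

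Now let $\rho>\pi/4$ and $K=\lfloor\rho N\rfloor$. Choose $\theta>1$ with $\theta^2<4\rho/\pi$, and consider the shifted Gaussian
\[
h_0(x-\theta L)=\sum_{m\ge0}c_mh_m(x),\qquad c_m=\Big(\frac{e^{-\mu}\mu^m}{m!}\Big)^{1/2},\quad\mu=\frac{\theta^2\pi N}{4}.
\]
It is exponentially small on $[-L,L]$. Since $\mu/K$ stays below a constant less than one, $\sum_{m\ge K}c_m$ is exponentially small too. Using $|h_m|\le1$, we see that $\mb c=(c_m)_{m<K}$ satisfies $\|\mb c\|\to1$ and $\|\mb H_K\mb c\|\to0$. Hence $\|\mb V_K-\mb H_K\|\ge1-o(1)$ whenever $\mb V_K$ has orthonormal columns. Theorem~\ref{th-main} is proved.

For Corollary~\ref{cor-frac}, put $\mb\Lambda^\alpha=\diag(e^{-i\pi\alpha m/2})_{m<K}$. Since $\mb F^\alpha\mb V_K=\mb V_K\mb\Lambda^\alpha$,
\begin{equation}
\label{eq-twice}
\|\mb F^\alpha\mb H_K-\mb H_K\mb\Lambda^\alpha\|\le2\|\mb V_K-\mb H_K\|.
\end{equation}
This gives (\ref{eq-frac}), and the other assertions follow from (a) and (b).

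Under the hypothesis of Corollary~\ref{cor-small}, the DFT of a group of order $g=d_1\cdots d_k$, with cyclic factors of orders $d_j$, costs at most
\[
Cg\sum_j(\log d_j)^{1-\kappa}\le Cg\,k^\kappa(\log g)^{1-\kappa}.
\]
So $\mathsf T(N)=N\log N/(\log\log N)^\kappa$ is admissible. Apply the construction with $\varepsilon=1/j$ and $\rho=\pi/4-1/j$. For each fixed $j\ge2$ and all large $N$, it succeeds at cost at most $N\log N/j$. Letting $j$ tend to infinity slowly enough with $N$ proves the corollary.

\subsection{DTT without end indices}

Let $\mb A$ be one of the eight DTT matrices. The columns of $\mb E$ are an orthonormal basis of the range of $\mb P_\nu+\mb P_{\nu+2}$. Hence $\mb A_0=i^\nu\mb E^T\mb F\mb E$ is a real symmetric involution, and
\begin{equation}
\label{eq-fold}
\mb A_0\mb E^T=i^\nu\mb E^T\mb F,\qquad\mb A=\frac{\sqrt N}{2}\,\mb D\mb A_0\mb D.
\end{equation}
Here $\mb D$ is diagonal, with $\sqrt2$ at the end indices and $1$ elsewhere. The second identity follows by comparing entries.

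The vectors $\mb E^T\mb v_m$ with $m\equiv\nu\pmod2$ form a fast orthonormal eigenbasis of $\mb A_0$. By Theorem~\ref{th-main}, they satisfy (\ref{eq-dtt}) without its last term. For the five types without end indices, $\mb D=\mb I$, and Theorem~\ref{th-dtt} follows.

\subsection{DCT type 1, DCT type 5 and DST type 8 cases}

Let $\mathcal E$ be spanned by the vectors $\mb e_b$ and $\mb A_0\mb e_b$, where $b$ runs over the end indices, and let $\mb P_{\mathcal E}$ be the orthogonal projection onto it. This is the exceptional space of dimension two or four found in \cite{BDYS}. It is invariant under $\mb A_0$ and $\mb D$, and $\mb A=(\sqrt N/2)\mb A_0$ on $\mathcal E^\perp$.

Choose a real orthonormal basis $(\mb g_j)$ of $\mathcal E$ consisting of eigenvectors of $\mb A_0$. Starting from the basis $(\mb E^T\mb v_m)$, do the following for each $j$ in turn. Take a basis vector $\mb u$, not used before, whose label exceeds $\rho N$ and whose eigenvalue is that of $\mb g_j$. Choose the sign of $\mb g_j$ so that $\mb u^T\mb g_j\le0$. Then apply to the whole basis the Householder reflection that exchanges $\mb u$ and $\mb g_j$.

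This reflection commutes with $\mb A_0$, fixes the earlier $\mb g_{j'}$, and costs $O(n)$. It moves a vector $\mb x\perp\mb u$ by
\[
\frac{2|\mb g_j^T\mb x|}{\|\mb u-\mb g_j\|}\le\sqrt2\,\|\mb P_{\mathcal E}\mb x\|.
\]
After at most four steps, the basis contains all the $\mb g_j$. Replacing these by orthonormal eigenvectors of $\mb A$ on $\mathcal E$ gives a fast orthonormal eigenbasis $(\mb u_m)$ of $\mb A$. For $\mb x=\sum_{m<K}c_m\mb E^T\mb v_m$ we obtain
\[
\Big\|\sum_mc_m\mb u_m-\mb x\Big\|\le\big((1+\sqrt2)^4-1\big)\|\mb P_{\mathcal E}\mb x\|\le33\,\|\mb P_{\mathcal E}\mb x\|.
\]

Put $\mb y=\mb E^T\mb Sf$, so that $\|\mb x-\mb y\|\le\|\mb V_K-\mb H_K\|$. The entries of $\mb A_0$ are $O(N^{-1/2})$, so the Gram matrix of the vectors $\mb e_b,\mb A_0\mb e_b$ tends to the identity. Together with (\ref{eq-fold}), Lemma~\ref{lem-samp} and (\ref{eq-tail}), this gives
\[
\|\mb P_{\mathcal E}\mb y\|\le2\sum_b\big(|y_b|+|(\mb A_0\mb y)_b|\big)\le2\sqrt\Delta\,\big(|f(0)|+|\hat f(0)|\big)+e^{-cN}.
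\]
After renaming $\varepsilon$ and $c$, we get (\ref{eq-dtt}). For the DST$_{(8)}$, the function $f$ is odd and the last term of (\ref{eq-dtt}) vanishes.

Finally, consider the DCT$_{(1)}$ and DCT$_{(5)}$. By \cite{BDYS}, the eigenvalues on $\mathcal E$ have modulus $\sqrt n+O(1)$, so they differ from $\pm\sqrt N/2$. Every eigenvector therefore lies in $\mathcal E$ or in $\mathcal E^\perp$. Those in $\mathcal E$ are asymptotically orthogonal to $\mb E^T\mb Sh_0$, by the last display. Those in $\mathcal E^\perp$ vanish at index $0$, where $\mb E^T\mb Sh_0$ equals $(2/N)^{1/4}$. Theorem~\ref{th-dtt} is proved.

\subsection{The explicit fractional transform}

We use the following result of \cite{DHR}. If polynomials $p_0,\dots,p_{M-1}$, with $\deg p_j=j$, satisfy a three-term recurrence, then the matrix of their values at any $M$ points costs $O(M\log^2M)$, as does its transpose.

Let $M\le N/\log N$ be the largest integer with $M\equiv1+2\sigma\pmod2$, so that $M\log^2M=O(N\log N)$. Let $\mb J$ be the $N\times M$ matrix of the coordinate vectors with $|k|<M/2$. Take $K$ as in Theorem~\ref{th-expl}, and call a quantity \emph{negligible} if it is $O(\exp(-cN/\log^2N))$.

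With $\ell=M\Delta/2$ we have $2K/\ell^2\to2/\pi<1$. By (\ref{eq-tail}), the matrix $\mb H_K-\mb J\mb J^T\mb H_K$ is negligible. Apply the Gram--Schmidt process to the columns of $\mb J^T\mb H_K$, and call the results $\mb q_m$. By Lemma~\ref{lem-samp}, each $\mb J\mb q_m-\mb Sh_m$ is negligible. The vector $\mb q_m$ has the parity of $m$, and is a Gaussian times a discrete orthogonal polynomial of degree $m$. Hence $[\mb q_0,\dots,\mb q_{K-1}]$ and its transpose cost $O(N\log N)$.

Let $\mb G_r=\mb J^T\mb P_r\mb J$. This matrix is positive definite on the vectors of parity $r$. Indeed, if $\mb P_r\mb J\mb q=\mb0$ for such a vector, then $\mb F\mb J\mb q=-(-i)^r\mb J\mb q$ vanishes at $N-M\ge M$ indices. A Vandermonde determinant then gives $\mb q=\mb0$. So we can define
\[
\mb y_m=\mb P_r\mb J\,\mb G_r^{-1/2}\mb q_m,\qquad m<K,\quad r\equiv m\pmod4,
\]
with the inverse taken on vectors of parity $r$. These are orthonormal eigenvectors of $\mb F$. Since $\mb0\preceq\mb G_r\preceq\mb I$,
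\[
\|\mb y_m-\mb J\mb q_m\|^2=2-2\mb q_m^T\mb G_r^{1/2}\mb q_m\le2-2\mb q_m^T\mb G_r\mb q_m=2\|(\mb I-\mb P_r)\mb J\mb q_m\|^2.
\]
By Lemma~\ref{lem-samp}, $\mb Y=[\mb y_0,\dots,\mb y_{K-1}]$ differs negligibly from $\mb H_K$.

To apply $\mb G_r^{-1/2}$, we use a commuting matrix of Gr\"unbaum's type \cite{Gru}. Let $\mb X=\diag(\cos(2\pi k/N))$ and $(\mb X'\mb v)(k)=(v(k+1)+v(k-1))/2$. Conjugation by $\mb F$ exchanges these two matrices, so
\[
\mb T=\mb X\mb X'+\mb X'\mb X-2\cos\frac\pi N\cos\frac{M\pi}N\,(\mb X+\mb X')
\]
commutes with $\mb F$. It is symmetric and cyclic tridiagonal, with $(k,k+1)$ entry
\[
\cos\frac\pi N\Big(\cos\frac{(2k+1)\pi}N-\cos\frac{M\pi}N\Big).
\]
This entry vanishes for $2k+1=\pm M$ and is positive in between. Hence $\mb J^T\mb T\mb J$ is an irreducible symmetric tridiagonal matrix that commutes with $\mb G_r$. Its eigenvalues are simple, so its eigenvectors diagonalize $\mb G_r$. Up to scaling, their entries are values of polynomials satisfying a three-term recurrence. Thus $\mb G_r^{-1/2}$, $\mb Y$ and $\mb Y^T$ all cost $O(N\log N)$.

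Finally, put
\[
\mb F^\alpha=\mb Y\mb\Lambda^\alpha\mb Y^T+\sum_{r=0}^3e^{-i\pi\alpha r/2}\,\mb P_r(\mb I-\mb Y\mb Y^T).
\]
The projection $\mb Y\mb Y^T$ commutes with each $\mb P_r$, so this family is unitary and additive, and $\mb F^1=\mb F$. It costs $O(N\log N)$, and (\ref{eq-twice}) holds with $\mb Y$ in place of $\mb V_K$. Theorem~\ref{th-expl} is proved.

\section{Conclusion}

For each fixed accuracy and all large orders, the DFT and the eight symmetric non-normalized DTT have Hermite-like orthonormal eigenbases with exact $O(N\log N)$ transforms, subject to a boundary term in the error for two cosine types. Exact unitarity and additivity of a fractional Fourier transform are therefore compatible with the order of cost of the FFT, while approximating any fraction of Hermite functions below the limit $\pi/4$. These results concern exact arithmetic with precomputed constants. Practical constants, fast precomputation and rounding errors are not addressed. It also remains open whether an exact $O(N\log N)$ eigenbasis can be exponentially accurate on a positive fraction of its vectors.

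\end{document}
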